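# Condition Number Sets the Margin Capacity of Non-Separable Phase Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Tang proved that coordinate-wise phase kernels with a strongly convex potential and a contractive update store exponentially many random memories. We determine how far the exponent can be raised when these two conditions are kept, but the kernel may couple coordinates and use any number of features. Memories are independent and uniform on $[-1,1]^d$, storage means a positive margin, and $d\to\infty$ with the condition number $\kappa$ of the potential fixed. The best exponent for storing all but a vanishing fraction of the memories is $\frac12\log\kappa+O(1)$, whether or not the kernel is learned from them. For storing every memory, it is $\frac14\log\log\kappa+O(1)$ for kernels fixed in advance, and $(\frac12+o(1))\log\log\kappa$ as $\kappa\to\infty$ for learned kernels. The matching kernels give attracting fixed points at a large, dimension-independent inverse temperature. We do not claim monotone energy descent for them.

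## 1 Introduction

A Modern Hopfield Network (MHN) compares a query with its memories through inner products [2], so a memory of large norm can capture the query of a smaller one. Zhao and Tang [1] first pass all patterns through a nonlinear phase kernel $F$. They require the potential $Q=\frac12|F|^2$ to be strongly convex, which makes their update well defined, and they impose a contraction condition, which makes it stable. For coordinate-wise kernels they prove that $e^{\gamma d}$ uniform random memories are stored, with an exponent $\gamma$ that is always below $1/16$.

This leaves open how much the two conditions allow. Normalizing the features would remove the competition between norms, but strong convexity forbids it. Zhao and Tang single out the condition number $\kappa$ of $Q$ as the geometric constant of their framework, and they propose learned kernels as an extension. They give no upper bound on capacity in either setting.

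Here we show that $\kappa$ governs the best possible capacity once the kernel may couple coordinates. For uniform random memories, with storage measured by the margin and $d\to\infty$ at fixed $\kappa$, the optimal exponents are as follows.

| Memories stored | Kernel fixed in advance | Kernel learned from the memories |
|---|---|---|
| All but a vanishing fraction | $\frac12\log\kappa+O(1)$ | $\frac12\log\kappa+O(1)$ |
| All | $\frac14\log\log\kappa+O(1)$ | $(\frac12+o(1))\log\log\kappa$ |

The contributions are:

> - **Upper bounds for every kernel** that meets the two conditions, with any number of features. They include the family of [1].
> - **Matching non-separable kernels.** Their exponents grow without bound in $\kappa$. The fixed kernels use $O_\kappa(d)$ features and have a radial potential.
> - **The value of learning.** To leading order in $\kappa$, learning doubles the all-pattern exponent and leaves the typical exponent unchanged.

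## 2 Related Work

**Exponential Capacity.** Ramsauer et al. [2] proved exponential storage for the continuous MHN. Lucibello and Mézard [3] distinguished typical from all-pattern retrieval and computed the typical threshold for the linear kernel. Their exponent is unbounded for spherical patterns and saturates for Gaussian patterns, whose norms fluctuate. Balasubramanian and Shi [6] obtain both capacities for distance-based energies by counting close pairs. Our constructions use the same count. The work lies in making distance sufficient for storage under strong convexity, and in proving the cost of doing so.

**Optimized Kernels.** U-Hop [4] learns a linear feature map. Hu, Wu and Liu [5] relate the optimal capacity of such models to spherical codes in the feature space. They assume unit-norm patterns and features, and their bound grows with the feature dimension. Our bounds do not depend on that dimension.

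**Borrowed Tools.** We use random Fourier features [7], which Hoover et al. [8] applied to associative memory. We prescribe the feature norm with a square-root coordinate, as in maximum inner product search [9]. The learned kernel uses a variant of convex hull peeling, and our layer count is a high-dimensional analogue of those in [10, 11]. Building a convex function on nested convex sets with rapidly growing weights is a classical idea of de Finetti and Fenchel. The upper bounds use regression identities in the style of Stein's exchangeable pairs, including the one for the beta-binomial Gibbs sampler [12].

## 3 Method

### 3.1 Kernels and Retrieval Dynamics

Let $F:\mathbb R^d\to\mathbb R^D$ be smooth, with $D$ arbitrary. Write $J_F$ for its Jacobian, $Q=\frac12|F|^2$ and $h=\nabla Q$. The class $\mathcal K_d(\kappa)$ consists of the kernels for which there are $\mu>0$ and $\rho_0<1$ such that, everywhere,

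$$\mu I\preceq\nabla^2Q\preceq\kappa\mu I,\tag{1}$$

$$(1-\rho_0)\nabla^2Q\preceq J_F^\top J_F\preceq(1+\rho_0)\nabla^2Q.\tag{2}$$

For coordinate-wise kernels these are exactly the Hessian bounds and the contraction condition of [1, Appendix A.2].

Given memories $\psi_1,\dots,\psi_N$, put $X=[F(\psi_1),\dots,F(\psi_N)]$. The update of [1] is

$$\Phi(\varphi)=h^{-1}\big(J_F(\varphi)^\top X\,\mathrm{softmax}(\beta X^\top F(\varphi))\big).$$

With a single memory, its Jacobian at that memory is $I-(\nabla^2Q)^{-1}J_F^\top J_F$. Thus (2) expresses linear stability of an isolated memory.

### 3.2 Margins and Capacity Exponents

Define

$$\Delta(x,y)=\langle F(x),F(x)-F(y)\rangle=\tfrac12|F(x)-F(y)|^2+Q(x)-Q(y).\tag{3}$$

Memory $i$ is *stored* if $\Delta_i=\min_{j\ne i}\Delta(\psi_i,\psi_j)>0$. The storage condition of [1] implies this. If it fails, the exact query $\psi_i$ gives another memory at least as much attention as memory $i$, for every $\beta$.

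Unless stated otherwise, the memories are independent and uniform on $\mathcal C=[-1,1]^d$. We write "w.h.p." for "with probability tending to one as $d\to\infty$". Take $N=\lceil e^{\gamma d}\rceil$.

- $\gamma_{\rm all}^{\rm fix}(\kappa)$ is the supremum of $\gamma\ge0$ for which some deterministic sequence $F_d\in\mathcal K_d(\kappa)$ stores all memories w.h.p.
- $\gamma_{\rm typ}^{\rm fix}(\kappa)$ requires only that the stored fraction tend to one in probability.
- $\gamma_{\rm all}^{\rm learn}(\kappa)$ and $\gamma_{\rm typ}^{\rm learn}(\kappa)$ allow $F_d$ to depend arbitrarily on the memories.

### 3.3 Slope Doubling

All upper bounds start from an inequality that eliminates the features.

**Lemma 1 (Slope doubling).** *For $F\in\mathcal K_d(\kappa)$,*

$$\Delta(x,y)\le W(x,y):=\langle h(y)-2h(x),\,y-x\rangle.$$

*Proof.* Put $z=y-x$. By Jensen's inequality and (2),

$$|F(y)-F(x)|^2\le\int_0^1|J_F(x+tz)z|^2\,dt\le2\langle h(y)-h(x),z\rangle.$$

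Convexity gives $Q(x)-Q(y)\le-\langle h(x),z\rangle$. Substitute both bounds into (3). ∎

So a positive slope of $Q$ must more than double between a stored memory and any other memory. Condition (1) limits both the rate of doubling and the total number of doublings. The first limit controls typical storage, and the second controls all-pattern storage.

### 3.4 Theoretical Guarantees

Throughout, $C$ and $c$ are positive absolute constants whose values may change.

**Theorem 1 (Optimal exponents).** *For every $\kappa\ge16$,*

$$\tfrac12\log\kappa-C\le\gamma_{\rm typ}^{\rm fix}(\kappa)\le\gamma_{\rm typ}^{\rm learn}(\kappa)\le\tfrac12\log\kappa+C,$$

$$\tfrac14\log\log\kappa-C\le\gamma_{\rm all}^{\rm fix}(\kappa)\le\tfrac14\log\log\kappa+C,$$

$$\tfrac12\log\log\kappa-\log\log\log\kappa-C\le\gamma_{\rm all}^{\rm learn}(\kappa)\le\tfrac12\log\log\kappa+C.$$

Appendices A and B prove the theorem and three complements.

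- **Loss of most memories.** Once $N\ge(C\max\{\kappa,\delta^{-9}\})^{d/2}$, w.h.p. no kernel in $\mathcal K_d(\kappa)$ stores a fraction $\delta$ of the memories (Theorem 2).
- **Local convergence.** The constructions have margins proportional to $d$. For large fixed $\beta$, each memory with such a margin has its own basin, containing an attracting fixed point exponentially close to it (Lemma 7).
- **Correlated memories.** Suppose one kernel must store every memory set in $\mathcal C$ whose pairwise squared distances are at least $\varepsilon d$. For large $d$, the least condition number that allows this is $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$ (Corollary 1).

## 4 Discussion

The gap between $\log\kappa$ and $\log\log\kappa$ comes from concentration of the norm. Typical memories lie in one thin shell, and a kernel can spend its whole condition number there. An exponentially large sample also contains memories at many other radii. Storing them all requires one doubling per shell, and these factors multiply.

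A fixed kernel fails when the first close pair appears. A learned kernel can bend its shells to fit the sample, and its cost is then set by the number of shells needed to exhaust the memories. This accounts for the factor of two.

Large exponents are incompatible with the descent proof in [1], which uses convexity of the log-sum-exp term. If that term is convex for every memory set, the case $N=1$ shows that $y\mapsto\langle F(x),F(y)\rangle$ is convex for each $x\in\mathcal C$. A memory in the convex hull of the others then has $\Delta_i\le0$. Dyer, Füredi and McDiarmid [14] proved that the expected fraction of the cube covered by this hull tends to one when

$$\gamma>\int_0^\infty\Big(\frac1u-\frac1{e^u-1}\Big)^2du\approx0.76.$$

No kernel with that convexity property exceeds this exponent, whatever its condition number.

## 5 Conclusion

For uniform random memories and kernels that may couple coordinates, strong convexity and contraction allow an arbitrarily large margin capacity exponent. The required condition number is exponential in the typical exponent and doubly exponential in the all-pattern exponent.

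### 5.1 Limitations

The upper bounds concern margins. They do not exclude a fixed point near a memory that fails to win its own query. We do not determine the optimum among coordinate-wise kernels. The constants are not optimized, so the results do not rank particular kernels with small $\kappa$. A gap of $\log\log\log\kappa+O(1)$ remains for learned all-pattern storage. In the constructions, the global value of $\rho_0$ tends to one as $\kappa$ grows, and the required $\beta$ depends on $\kappa$. We report no experiments.

# Appendix

## A Upper Bounds: Couplings and Slope Doubling

This part constructs random pairs $(x,y)$ on which the slope cannot double, and then finds such pairs among the memories. Rescaling $F$ preserves storage, so we take $\mu=1$.

### A.1 Notation Table

| Notation | Description |
|---|---|
| $g$ | $h-h(0)$, which has norm at most $\kappa\sqrt d$ on $\mathcal C$ |
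| $\Pi$ | A *coupling*: a law of $(x,y)\in\mathcal C^2$ with i.i.d. pairs $(x_k,y_k)$ |
| $p_1$, $p$ | Densities of one pair and of $\Pi$, relative to the uniform laws |
| $p_X$, $p_Y$ | Marginal densities of $\Pi$, relative to the uniform law |
| $B$ | The *cost* of $\Pi$, equal to $(\mathbb E_\Pi\,p_1^{1/2})^2$ |
| $\widehat{\mathbb E}f$ | $\frac1{N(N-1)}\sum_{i\ne j}p(\psi_i,\psi_j)f(\psi_i,\psi_j)$ |
| $\approx$ | Equality up to an error exponentially small in $d$ |

All $o(\cdot)$ terms refer to $d\to\infty$ and are uniform over $\mathcal K_d(\kappa)$.

### A.2 From Couplings to Memories

**Lemma 2 (Sampling).** *Let $N\ge(2B)^d$. Fix a deterministic family of $d^{O(1)}$ functions $f(x,y)$, each bounded by $d^{O(1)}$. W.h.p., for every $f$ in the family and every function $a$ bounded by a given power of $d$,*

$$\widehat{\mathbb E}f\approx\mathbb E_\Pi f,\qquad \widehat{\mathbb E}[a(x)f]\approx\frac1N\sum_ip_X(\psi_i)\,a(\psi_i)\,\mathbb E_\Pi[f\mid x=\psi_i].$$

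*The same holds with $x$ and $y$ exchanged. The function $a$ may depend on the memories.*

*Proof.* For i.i.d. real variables $Y_j$, the von Bahr–Esseen inequality [13] gives

$$\mathbb E\Big|\frac1n\sum_{j\le n}(Y_j-\mathbb EY_j)\Big|^{3/2}\le6n^{-1/2}\,\mathbb E|Y_1|^{3/2}.$$

Put

$$e_i=\frac1{N-1}\sum_{j\ne i}(pf)(\psi_i,\psi_j)-p_X(\psi_i)\,\mathbb E_\Pi[f\mid x=\psi_i].$$

Apply the inequality conditionally on $\psi_i$. The uniform mean of $p^{3/2}$ is $B^{d/2}$, so $\mathbb E|e_i|\le C\|f\|_\infty2^{-d/3}$. By Markov's inequality and a union bound, w.h.p. $\frac1N\sum_i|e_i|\le e^{-d/5}$ for every $f$. This proves the second statement for all $a$ at once.

For the first statement, take $a=1$ and apply the inequality to the average over $i$. By Jensen's inequality its terms obey the same moment bound. ∎

We apply the lemma to the coordinates of vectors and tensors. The kernel enters only through coefficients such as $a$, which is why learned kernels are covered.

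### A.3 Typical Storage

Fix $0<\sigma\le1/10$. In each coordinate, take $x,\xi$ independent and uniform on $[-1,1]$, and set

$$m(x)=1-x^2,\qquad v(x)=x\,m(x),\qquad\eta=\sigma\xi\,m(x),$$

$$y=x+\eta+4\sigma^2v(x),\qquad\zeta=\eta-\tfrac43\sigma^2v(x).$$

**Lemma 3 (Outward coupling).** *This defines a coupling with $p_X=1$ and $B=\pi^2/(4\sigma)$. In each coordinate, $\mathbb E[\eta\mid x]=0$ and $|\mathbb E[\zeta\mid y]|\le C\sigma^4$.*

*Proof.* For $|\sigma|\le1/10$, the map $x\mapsto y$ fixes $\pm1$ and has derivative in $[0.7,1.3]$. It therefore has a smooth inverse $x=S(\sigma,\xi,y)$ on $[-1,1]$. Given $x$, the variable $y$ is uniform on an interval of length $2\sigma m(x)$. Hence $p_1=1/(\sigma m(x))$ on its support, and $\mathbb E_\Pi p_1^{1/2}=\pi/(2\sqrt\sigma)$.

Given $y$, the density of $\xi$ is proportional to $\partial_yS\ge1/2$. So it suffices to show that $\int_{-1}^1\zeta\,\partial_yS\,d\xi=O(\sigma^4)$. Uniformly in $\xi$ and $y$,

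$$S=y-\sigma\xi m(y)+O(\sigma^2),\qquad\partial_yS=1+2\sigma\xi y+O(\sigma^2).$$

It follows that

$$\zeta\,\partial_yS=\sigma\xi m(y)+\sigma^2\big(4\xi^2-\tfrac43\big)v(y)+O(\sigma^3).$$

Both displayed terms integrate to zero. The integral is smooth in $\sigma$, and the substitution $\xi\mapsto-\xi$ shows that it is even. It is therefore $O(\sigma^4)$. ∎

**Theorem 2 (Typical upper bound).** *Fix $\kappa\ge1$ and $0<\delta<1$. If $N\ge(C\max\{\kappa,\delta^{-9}\})^{d/2}$, then w.h.p. no kernel in $\mathcal K_d(\kappa)$ stores $\delta N$ memories.*

*Proof.* Use Lemma 3 with $\sigma^2=c\min\{1/\kappa,\delta^9\}$, where $c$ is small. Lemma 2 then applies. From now on $\eta,\zeta,v$ denote vectors, and $z=y-x$.

**Step 1: Regular pairs.** Call $(x,y)$ *regular* if

$$|\langle g(x),\eta\rangle|\le d^{3/4},\qquad|\langle g(y),\zeta-\mathbb E[\zeta\mid y]\rangle|\le d^{3/4},\qquad|z|^2\ge\sigma^2d/6.$$

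Given $x$, the coordinates of $\eta$ are independent and centered, with variance at most one. The same holds for $\zeta-\mathbb E[\zeta\mid y]$ given $y$. Expand the squares of the two inner products and apply Lemma 2. Each has $\widehat{\mathbb E}$-mean at most $\kappa^2d+o(1)$.

Also $\mathbb E_\Pi z_k^2\ge\frac8{45}\sigma^2>\frac16\sigma^2$, so the third condition holds with $\Pi$-probability $1-o(1)$. Irregular pairs therefore have $\widehat{\mathbb E}$-mass $o(1)$.

**Step 2: The slope does not double.** Take a regular pair, and put

$$P=\sigma^2\langle g(x),v(x)\rangle,\qquad R=\langle g(y)-g(x),z\rangle.$$

Then $\langle g(x),z\rangle=4P+o(d)$. Averaging (1) along the segment gives $R\ge|z|^2$ and $|g(y)-g(x)|^2\le\kappa R$. Since $z=\zeta+\frac{16}3\sigma^2v(x)$,

$$\begin{aligned}R&=\langle g(y),\zeta\rangle-\langle g(x),\zeta\rangle+\tfrac{16}3\sigma^2\langle g(y)-g(x),v(x)\rangle\\&\le C\kappa\sigma^4d+\tfrac43P+\tfrac{16}3\sigma^2\sqrt{\kappa Rd}+o(d)\\&\le C\kappa\sigma^4d+\tfrac43P+\tfrac12R+o(d).\end{aligned}$$

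Thus $4P\ge\frac32R-C\kappa\sigma^4d-o(d)$, and

$$W(x,y)+\langle h(0),z\rangle=R-\langle g(x),z\rangle\le-\frac{\sigma^2d}{12}+C\kappa\sigma^4d+o(d)<0.$$

By Lemma 1, every regular pair of memories with $x$ stored satisfies $\langle h(0),z\rangle<0$.

**Step 3: A linear term cannot help.** Suppose the stored set $A$ has at least $\delta N$ elements. Let $u=h(0)/|h(0)|$, or any unit vector if $h(0)=0$. Put $Z=\langle u,\eta\rangle$, and write $1_A$ for $1_A(x)$. Lemma 2 gives, uniformly in $u$ and $A$,

$$\widehat{\mathbb E}[1_AZ]=o(1),\qquad\widehat{\mathbb E}Z^4\le3\sigma^4+o(1),\qquad\widehat{\mathbb E}\langle u,v(x)\rangle^2\le1+o(1).$$

By Step 2, $Z_+\le4\sigma^2|\langle u,v(x)\rangle|$ on regular pairs with $x\in A$. Irregular pairs contribute $o(1)$ by Hölder's inequality. Hence

$$\widehat{\mathbb E}[1_A|Z|]=2\widehat{\mathbb E}[1_AZ_+]+o(1)\le8\sigma^2+o(1).$$

On the other hand, $m(\psi_{ik})<\delta/4$ has probability at most $\delta/4$. W.h.p., for every coordinate $k$, it holds for at most $\delta N/2$ memories. Therefore

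$$\widehat{\mathbb E}[1_AZ^2]\approx\frac{\sigma^2}{3N}\sum_ku_k^2\sum_{\psi_i\in A}m(\psi_{ik})^2\ge\frac{\sigma^2\delta^3}{96}.$$

Hölder's inequality gives $\widehat{\mathbb E}[1_AZ^2]^3\le\widehat{\mathbb E}[1_A|Z|]^2\,\widehat{\mathbb E}Z^4$. So $\sigma^6\delta^9/96^3\le192\sigma^8+o(1)$, which contradicts the choice of $\sigma$. ∎

### A.4 All-Pattern Storage

**Theorem 3 (All-pattern upper bounds).** *Fix $\kappa\ge1$.*

*(a) If $N\ge(C\log2\kappa)^{d/4}$, each deterministic sequence $F_d\in\mathcal K_d(\kappa)$ w.h.p. fails to store some memory.*

*(b) If $N\ge(C\log2\kappa)^{d/2}$, w.h.p. no kernel in $\mathcal K_d(\kappa)$ stores all memories.*

*Proof.* **Step 1: A chain of couplings.** Put $L=\lceil4\log4\kappa\rceil$, so that $(4/3)^L>4\kappa$. Let $n=21L$ and $\lambda=n/(n+2)$.

Draw $u$ uniformly from $[0,1]$, then $K\sim\mathrm{Bin}(n,u)$, then $u'\sim\mathrm{Beta}(K+1,n-K+1)$. With $b_k(u)=\binom nku^k(1-u)^{n-k}$, the pair $(u,u')$ has the symmetric density

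$$(n+1)\sum_kb_k(u)b_k(u')\le(n+1)\max_kb_k(u)\le C\sqrt{\frac n{u(1-u)}}.$$

Also $\mathbb E[u'\mid u]=(nu+1)/(n+2)$. Take $d$ independent copies and rescale them to $[-1,1]$. This gives an exchangeable pair $(U,U')$ with uniform marginals on $\mathcal C$ and $\mathbb E[U'\mid U]=\lambda U$. Its law is invariant under negating both vectors.

For $0\le s\le L$ put $\tau_s=\frac12\lambda^{-7s}$. Then $\frac12\le\tau_s\le\frac12e^{2/3}<1$. For $s<L$, let $\Pi_s$ be the law of $(\tau_sU,\tau_{s+1}U')$. Its cost is $B\le C\sqrt n$, and its marginal densities are at most $2^d$. Under $\Pi_s$,

$$\mathbb E[y-x\mid x]=\alpha x,\qquad\mathbb E[y-x\mid y]=\alpha'y,$$

where $\alpha=\lambda^{-6}-1$ and $\alpha'=1-\lambda^8\le8\log(1/\lambda)\le\frac43\alpha$.

**Step 2: Too many doublings.** Put $T_s=\mathbb E\langle h(\tau_sU),\tau_sU\rangle$. Then

$$\mathbb E_{\Pi_s}W=\alpha'T_{s+1}-2\alpha T_s.\tag{4}$$

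Since $U$ is centered and $|x|^2\le\langle g(x),x\rangle\le\kappa|x|^2$, we have $d/12\le T_s\le\kappa d/3$. By the choice of $L$, some $s<L$ has $T_{s+1}\le\frac43T_s$. For this $s$,

$$\mathbb E_{\Pi_s}W\le-\tfrac29\alpha T_s\le-\alpha d/54.\tag{5}$$

We will also use the bound

$$|W(x,y)+\langle h(0),y-x\rangle|\le6\kappa d\qquad(x,y\in\mathcal C).\tag{6}$$

**Step 3: Fixed kernels.** By (6), the sum $W(x,y)+W(-x,-y)$ has absolute value at most $12\kappa d$. By (5), its mean is at most $-\alpha d/27$. Symmetry then gives

$$\Pi_s(W<0)\ge\frac{\alpha}{648\kappa}.\tag{7}$$

Markov's inequality gives $\Pi_s(p>(2B)^d)\le2^{-d/2}$. So the set $\mathcal B=\{W<0,\ p\le(2B)^d\}$ has $\Pi_s$-measure bounded away from zero as $d\to\infty$.

The average $\widehat{\mathbb E}1_{\mathcal B}$ has mean $\Pi_s(\mathcal B)$. In its variance, terms with disjoint index pairs vanish. Terms that share one index have covariance at most $2^d$, by the marginal bound. Terms that share both have covariance at most $(2B)^d$. Hence

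$$\operatorname{Var}\big(\widehat{\mathbb E}1_{\mathcal B}\big)\le C\Big(\frac{2^d}N+\frac{(2B)^d}{N^2}\Big).$$

This tends to zero under the hypothesis of (a). W.h.p. some pair of memories lies in $\mathcal B$, and Lemma 1 proves (a).

**Step 4: Learned kernels.** Suppose some kernel stores all memories. Then $W>0$ on every ordered pair of distinct memories, so (6) gives $|\langle h(0),\psi_i-\psi_j\rangle|\le6\kappa d$. W.h.p. the sample covariance is at least $I/4$. Averaging the square over $i,j$ gives $|h(0)|\le9\kappa d$. Thus $h$ is polynomially bounded on $\mathcal C$.

Under the hypothesis of (b), Lemma 2 applies to all $L$ couplings. It gives

$$\widehat{\mathbb E}_sW\approx\alpha'\widehat T_{s+1}-2\alpha\widehat T_s,\qquad\widehat T_s=\frac1{N\tau_s^d}\sum_{\psi_i\in\tau_s\mathcal C}\langle h(\psi_i),\psi_i\rangle.$$

Applied to the functions $x_k$ and $|x|^2$, it also gives $d/12-o(1)\le\widehat T_s\le\kappa d/3+o(1)$. The argument of Step 2 now yields $\widehat{\mathbb E}_sW<0$ for some $s$. This contradicts $W>0$. ∎

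## B Constructions, Local Convergence, and Storage Capacity

This part designs the potential and the features separately, and then joins them with one extra coordinate. Throughout, $0<\varepsilon\le1$ is fixed and $d$ is large. Call $x,y\in\mathcal C$ *far* if $|x-y|^2\ge16\varepsilon d$.

### B.1 Spherical Features

**Lemma 4.** *There is a smooth map $\Gamma$ from $\mathbb R^d$ to the unit sphere in dimension $O(d\log(2/\varepsilon))$ such that*

$$J_\Gamma^\top J_\Gamma=\frac{25}{36\varepsilon d}I,\qquad\langle\Gamma(x),\Gamma(y)\rangle\le\tfrac13\ \text{ for all far }x,y.$$

*Proof.* Take $n=\lceil Cd\log(2/\varepsilon)\rceil$ independent standard Gaussian vectors $\omega_l$. With probability above $1/2$, the matrix $\Sigma=\frac1n\sum_l\omega_l\omega_l^\top$ lies between $I/2$ and $2I$ [15, Theorem 4.6.1]. On this event, $\varrho(z)=\frac1n\sum_l\cos\langle\omega_l,z\rangle$ is $\sqrt2$-Lipschitz.

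The annulus $2.3\le|z|\le3/\sqrt\varepsilon$ has a $0.1$-net of size at most $(61/\sqrt\varepsilon)^d$. On the annulus, $\mathbb E\varrho(z)=e^{-|z|^2/2}<0.08$. By Hoeffding's inequality, with probability above $1/2$ we have $\varrho\le0.18$ on the net. Fix vectors for which both events hold. Then $\varrho\le1/3$ on the annulus.

Put $\tilde\omega_l=\frac5{6\sqrt{\varepsilon d}}\Sigma^{-1/2}\omega_l$ and

$$\Gamma(x)=n^{-1/2}\big(\cos\langle\tilde\omega_l,x\rangle,\ \sin\langle\tilde\omega_l,x\rangle\big)_{l\le n}.$$

The Jacobian identity follows from the definition of $\Sigma$. For far $x,y$, the inner product is $\varrho(z)$ at $z=\frac5{6\sqrt{\varepsilon d}}\Sigma^{-1/2}(x-y)$, which lies in the annulus. ∎

### B.2 Shells and Margin Conditions

Let $u$ be convex and $C^1$, with $|u(0)|\le5d$, $|\nabla u|\le\sqrt d$, and $\nabla u$ Lipschitz with constant $M$. Put

$$\ell(x)=\tfrac12|x|^2+u(x),\qquad t(x)=\frac{\ell(x)}{\varepsilon d},\qquad t_*=\frac7\varepsilon.$$

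The set $\{t\le t_*\}$ contains $\mathcal C$ and lies in the ball of radius $6\sqrt d$. Define three scalar functions:

| Range | $\phi(t)$ | $a(t)$ | $b(t)$ |
|---|---|---|---|
| $t\le0$ | $e^t$ | $\frac85e^{t/2}$ | $\frac65e^{t/2}$ |
| $0\le t\le t_*$ | $1+t+\frac12t^2$ | $\frac85+t$ | $\frac65$ |

For $t>t_*$, continue $\phi$ along its tangent and keep $a,b$ constant. The *shell* of $u$ is the pair

$$V=\varepsilon d\,\phi(t),\qquad G=\sqrt{\varepsilon d}\,\big(a(t),\ b(t)\Gamma\big).$$

Its margin is $\Delta^{\rm sh}(x,y)=\frac12|G(x)-G(y)|^2+V(x)-V(y)$.

**Lemma 5 (Shell bounds).** *The maps $G$ and $\nabla V$ are Lipschitz, and almost everywhere*

$$J_G^\top J_G\preceq\nabla^2V\preceq\frac{57(1+M)}\varepsilon I.$$

*For all $x,y\in\mathcal C$ we have $\Delta^{\rm sh}(x,y)\ge-33d/\varepsilon$. If $x,y$ are far and $t(x)\le-3$, then*

$$\Delta^{\rm sh}(x,y)\ge\varepsilon d\Big(\tfrac23e^{t(x)}+\tfrac15t(y)_+\Big).\tag{8}$$

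*Proof.* **Curvature.** Both maps are locally Lipschitz. Since $a'^2+b'^2=\phi''$ and $|\Gamma|=1$, almost everywhere

$$J_G^\top J_G=\frac{\phi''}{\varepsilon d}\nabla\ell\nabla\ell^\top+e^{\min(t,0)}I,\qquad\nabla^2V=\frac{\phi''}{\varepsilon d}\nabla\ell\nabla\ell^\top+\phi'\,\nabla^2\ell.\tag{9}$$

We have $e^{\min(t,0)}\le\phi'\le8/\varepsilon$ and $I\preceq\nabla^2\ell\preceq(1+M)I$. Also $\phi''\le1$, and $|\nabla\ell|\le7\sqrt d$ wherever $\phi''\ne0$. These give both matrix bounds.

**Margins.** The general bound follows from $V\ge0$ and $V(y)\le\varepsilon d\,\phi(t_*)\le33d/\varepsilon$.

For (8), write $t=t(x)$ and $t'=t(y)$. If $t'\le0$, Lemma 4 gives

$$\frac{\Delta^{\rm sh}}{\varepsilon d}\ge3e^t+e^{t'}-\tfrac{76}{25}e^{(t+t')/2}\ge\Big(3-\big(\tfrac{38}{25}\big)^2\Big)e^t\ge\tfrac23e^t.$$

If $0\le t'\le t_*$, it gives

$$\frac{\Delta^{\rm sh}}{\varepsilon d}\ge\Big(3e^t+1-\tfrac{76}{25}e^{t/2}\Big)+t'\Big(\tfrac35-\tfrac85e^{t/2}\Big).$$

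The first bracket is at least $\frac23e^t$, as before. The second is at least $\frac15$, because $t\le-3$. ∎

### B.3 Completion to a Kernel and Local Convergence

**Lemma 6 (Completion).** *Take shells $(V_j,G_j)$ with common $\varepsilon$ and $M$, weights $w_j>0$, and $\nu>0$. Suppose these parameters and the number of shells do not depend on $d$. Put*

$$\kappa=1+\frac{57(1+M)}{\varepsilon\nu}\sum_jw_j.$$

*For large $d$ there is $F\in\mathcal K_d(\kappa)$, with $\mu=\nu$ and $\rho_0=1-1/(2\kappa)$, such that uniformly on $\mathcal C^2$,*

$$\Delta(x,y)\ge\nu\langle x,x-y\rangle+\sum_jw_j\Delta^{\rm sh}_j(x,y)-o(1).\tag{10}$$

*On $[-2,2]^d$, the map $F$ and its first three derivatives are bounded by a power of $d$.*

*Proof.* Implied constants in this proof may depend on the parameters.

**Smoothing.** Convolve $\sum_jw_jV_j$ and $(\sqrt{w_j}G_j)_j$ with the Gaussian of covariance $d^{-3}I$. Call the results $\bar V$ and $\bar G$. Lemma 5 and Jensen's inequality give

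$$J_{\bar G}^\top J_{\bar G}\preceq\nabla^2\bar V\preceq(\kappa-1)\nu I.$$

Everywhere, $\bar V\ge0$ and $|\bar G|=O(\sqrt d)$. We may therefore define

$$F(x)=\big(\sqrt\nu\,x,\ \bar G(x),\ \chi(x)\big),\qquad\chi=\sqrt{d^3+2\bar V-|\bar G|^2}.$$

Then $Q=\frac\nu2|x|^2+\bar V+\frac12d^3$, which proves (1).

**Contraction condition.** Put $A=\phi'(t_*)\sum_jw_j$. Outside the ball of radius $6\sqrt d$, each $V_j$ equals $\phi'(t_*)\ell_j$ plus a constant. Hence, everywhere,

$$\chi\nabla\chi=\nabla\bar V-J_{\bar G}^\top\bar G=Ax+O(\sqrt d),\qquad\chi^2=d^3+A|x|^2+O(\sqrt d\,|x|+d).$$

Choose a large constant $R$. For $|x|\ge R\sqrt d$ we have $|\nabla\chi|^2\le A+\nu/4$ and $\nabla^2\bar V\succeq(A-\nu/4)I$. For $|x|\le R\sqrt d$ we have $|\nabla\chi|^2=O(d^{-2})$. In both regions, $\nabla\chi\nabla\chi^\top\preceq\nabla^2\bar V+\frac\nu2I$. Therefore

$$\nu I\preceq J_F^\top J_F\preceq2\nabla^2Q-\tfrac\nu2I.$$

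Together with (1), this proves (2).

**Margins and derivatives.** Smoothing changes the potential by $O(d^{-2})$ and the features by $O(1/d)$. Feature distances on $\mathcal C$ are $O(\sqrt d)$, so the shell margins change by $o(1)$. Dropping the nonnegative contribution of $\chi$ to the distance in (3) gives (10).

Derivatives of $\bar V$ and $\bar G$ are polynomially bounded on $[-2,2]^d$, as one sees by differentiating the Gaussian. Since $\chi\ge1$, the same holds for $F$. ∎

**Lemma 7 (Local convergence).** *Let $F$ come from Lemma 6, and let $N\le\lceil e^{\gamma d}\rceil$. Fix $c_0>0$ and $\beta>2\gamma/c_0$. For large $d$, each memory with $\Delta_i\ge c_0d$ is the center of an ellipsoid $S_i$ that $\Phi$ maps contractively into itself. The ellipsoids are disjoint and have inradius at least $d^{-O(1)}$. The fixed point in $S_i$ is exponentially close to $\psi_i$.*

*Proof.* Put $H=\nabla^2Q(\psi_i)$, and use the norm $|z|_H=\sqrt{z^\top Hz}$. The single-memory map $\Phi_0(\varphi)=h^{-1}(J_F(\varphi)^\top F(\psi_i))$ fixes $\psi_i$. Its Jacobian there is $I-H^{-1}J_F^\top J_F$, which has norm at most $\rho_0$ by (2).

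Let $S_i$ be the closed $H$-ball of radius $d^{-k}$ about $\psi_i$, where $k$ is a large constant. The map $h^{-1}$ is $1/\nu$-Lipschitz, and the derivatives of $F$ are polynomially bounded. So on $S_i$ the Jacobian of $\Phi_0$ has norm at most $\rho_0+o(1)$, and the score of memory $i$ exceeds every other score by at least $c_0d/2$. The second fact makes the ellipsoids disjoint.

The other memories have total softmax weight at most $Ne^{-\beta c_0d/2}$, which is exponentially small. Hence $\Phi-\Phi_0$ and its Jacobian are exponentially small on $S_i$. Thus $\Phi$ has Lipschitz constant at most $\rho_0+o(1)$ there and moves the center by an exponentially small amount. It maps $S_i$ into itself, and Banach's theorem gives the fixed point. ∎

### B.4 Fixed Kernels

A ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$. For any $x$, therefore,

$$\mathbb P\big(|\psi_j-x|\le r\sqrt d\big)\le(\pi er^2/2)^{d/2}.\tag{11}$$

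In particular, two memories fail to be far with probability at most $(69\varepsilon)^{d/2}$.

**Theorem 4 (Radial potentials).** *For large $d$ there are two deterministic kernels, each with $O(d\log(2/\varepsilon))$ features and radial $Q$, and a constant $c_\varepsilon>0$, with the following properties.*

*(a) The first lies in $\mathcal K_d(C/\varepsilon)$. If $N\le(70\varepsilon)^{-d/2}$, the fraction of memories with $\Delta_i\ge c_\varepsilon d$ tends to one in probability.*

*(b) The second lies in $\mathcal K_d(e^{C/\varepsilon})$ and has $\Delta(x,y)\ge c_\varepsilon d$ for all far $x,y$. If $N\le(70\varepsilon)^{-d/4}$, it stores all memories w.h.p.*

*Proof.* Apply Lemma 6 to one shell of weight one with constant $u$. Then $M=0$ and $Q$ is radial.

**Part (a).** Take $u=-d/6-4\varepsilon d$ and $\nu=e^{-5}/10$. By the law of large numbers, a given memory $x$ has $-5\le t(x)\le-3$ w.h.p. By (11), it is w.h.p. far from every other memory $y$. For such $x$,

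$$\langle x,x-y\rangle\ge\tfrac12|x|^2-\tfrac12|y|^2\ge-\varepsilon d\,(5+t(y)_+).$$

Now (8) and (10) give $\Delta(x,y)\ge\frac16e^{-5}\varepsilon d-o(1)$. The expected fraction of exceptional memories tends to zero.

**Part (b).** Take $u=-d/2-3\varepsilon d$ and $\nu=\frac\varepsilon6e^{-3-1/(2\varepsilon)}$. On $\mathcal C$ we have $-3-\frac1{2\varepsilon}\le t\le-3$ and $\langle x,x-y\rangle\ge-2d$. So every far pair has $\Delta(x,y)\ge4\nu d-2\nu d-o(1)$. Finally, $N^2(69\varepsilon)^{d/2}\to0$, so w.h.p. all pairs of memories are far. ∎

**Remark.** Because $Q$ is radial, evaluating $h^{-1}$ for these kernels requires solving one monotone scalar equation.

### B.5 Learned Kernels

**Theorem 5 (Peeled shells).** *Fix $\gamma>0$ and let $N=\lceil e^{\gamma d}\rceil$. There is $\kappa$ with $\log\kappa\le C(1+\gamma)^2e^{2\gamma}$, and there is $c_\gamma>0$, such that w.h.p. some kernel in $\mathcal K_d(\kappa)$ has $\Delta_i\ge c_\gamma d$ for every $i$.*

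*Proof.* **Step 1: Spacing.** Put

$$\varepsilon=e^{-4\gamma}/70,\qquad r^2=2e^{-2\gamma-3}/\pi,\qquad k=\lceil\gamma\rceil+1.$$

By (11), w.h.p. all pairs of memories are far. Also, w.h.p. no memory has $k$ others within distance $r\sqrt d$. Indeed, the failure probability is at most $N^{k+1}e^{-(\gamma+1)kd}\to0$. Assume both events.

**Step 2: Peeling.** For $|z|\le\sqrt d$ put $f_z(x)=\frac12|x|^2+\langle z,x\rangle$. Let $P_1$ be the set of memories. Layer $j$ consists of the points that maximize some $f_z$ over $P_j$. Remove this layer to obtain $P_{j+1}$.

Suppose $x\in P_{j+k}$. Each of the layers $j,\dots,j+k-1$ contains a point $y$ with $f_x(y)\ge f_x(x)$. This inequality is equivalent to

$$|x|^2\le|y|^2-\tfrac12|x-y|^2.$$

By Step 1, one of these $k$ points has $|x-y|>r\sqrt d$. So the largest remaining squared norm drops by at least $r^2d/2$ every $k$ layers. The number of layers is therefore at most

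$$L=\lceil k(2/r^2+1)\rceil\le C(1+\gamma)e^{2\gamma}.$$

**Step 3: One shell per layer.** For each nonempty layer $j$, put $m_j(z)=\max_{y\in P_j}f_z(y)$ and

$$u_j(x)=\max_{|z|\le\sqrt d}\big\{\langle z,x\rangle-m_j(z)-\varepsilon|z|^2\big\}-3\varepsilon d.$$

The function $m_j$ is convex. Thus, up to a constant, $u_j$ is the conjugate of a $2\varepsilon$-strongly convex function on the ball of radius $\sqrt d$. It is convex, its gradient has norm at most $\sqrt d$, and that gradient is $1/(2\varepsilon)$-Lipschitz. Also $|u_j(0)|\le5d$, because $m_j\ge-d/2$ and $m_j(0)\le d/2$.

So $u_j$ defines a shell with $M=1/(2\varepsilon)$. By the definition of $m_j$, it has $t_j\le-3$ on $P_j$ and $t_j\ge-4$ on layer $j$.

**Step 4: Combining.** Apply Lemma 6 with $w=10^{-4}\varepsilon^2$, $w_j=w^j$ and $\nu=w^{L+1}$. The number of layers takes one of at most $L$ values, so the lemma applies uniformly.

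Let $x$ lie in layer $j$, and let $y$ be any other memory. For $i\le j$ we have $x\in P_i$, so shell $i$ has nonnegative margin by (8). Shell $j$ has margin at least $\frac23e^{-4}\varepsilon d$. Each later shell has margin at least $-33d/\varepsilon$. By (10),

$$\Delta(x,y)\ge w^jd\Big(\tfrac23e^{-4}\varepsilon-\frac{66w}\varepsilon-2w\Big)-o(1)\ge\frac{w^L\varepsilon d}{200}-o(1).$$

The condition number is at most $C\varepsilon^{-2}w^{-L}$. Its logarithm is at most $C(1+\gamma)L$. ∎

### B.6 Optimal Storage Capacity

*Proof of Theorem 1.* The upper bounds follow from Theorem 2 with $\delta=1/2$ and from Theorem 3.

All four exponents are nonnegative, so for the lower bounds we may assume that $\kappa$ is large. Use Theorem 4(a) with $\varepsilon=C/\kappa$ and Theorem 4(b) with $\varepsilon=C/\log\kappa$. For the last bound, use Theorem 5 with

$$\gamma=\tfrac12\log\log\kappa-\log\log\log\kappa-C'.$$

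If the absolute constant $C'$ is large enough, then $C(1+\gamma)^2e^{2\gamma}\le\log\kappa$. ∎

**Corollary 1 (Arbitrary separated memories).** *Let $\kappa^*(\varepsilon)$ be the infimum of the $\kappa$ with the following property: for all large $d$, one kernel in $\mathcal K_d(\kappa)$ stores every finite subset of $\mathcal C$ whose pairwise squared distances are at least $\varepsilon d$. Then $\log\kappa^*(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* The upper bound is Theorem 4(b), applied with $\varepsilon/16$.

For the lower bound, take any kernel in $\mathcal K_d(\kappa)$ and the coupling $\Pi_s$ in (7). It satisfies

$$\mathbb E(y_k-x_k)^2\ge\tfrac23(1-\lambda)\tau_s\tau_{s+1}\ge\frac1{3(n+2)}.$$

By (7) and the law of large numbers, for large $d$ some pair has $W(x,y)<0$ and $|x-y|^2\ge d/(4n+8)$. By Lemma 1, the kernel fails on the memory set $\{x,y\}$. The stated property therefore forces $\varepsilon>1/(4n+8)\ge c/\log2\kappa$. ∎
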